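\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}

\def\I{\mathcal{I}}
\def\C{\mathcal{C}}
\def\FF{\mathbb{F}_2}
\def\FamML{\mathcal{F}_{\textup{ML}}}
\def\ml{\textup{ml}}
\def\val{\textup{val}}
\def\Wone{\mathsf{W}[1]}
\def\distswap{\Delta^\textup{swap}}
\def\distedge{\Delta^\textup{edge}}
\def\distvert{\Delta^\textup{vert}}

\title{Estimating the edge distance from a master list: the FPT factor 2 is optimal if and only if PIH holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The edge distance of a preference system is the least number~$k$ of edges whose deletion lets all remaining preferences be read off one common ranking, a master list. Schlotter proved that computing this distance is $\Wone$-hard with parameter~$k$, gave an FPT 2-approximation, and asked whether the factor~2 can be improved. We show that the answer is decided by the Parameterized Inapproximability Hypothesis (PIH). If PIH holds, then no FPT algorithm estimates the distance within a constant factor below~2, even for strict preferences on bipartite graphs. If PIH fails, then for every $\varepsilon>0$ the distance can be estimated within $1+\varepsilon$ in FPT time, even with ties. Finding a deletion set is governed in the same way by the search version of PIH. The proof also shows that the exact problem is $\Wone$-complete, and that PIH is necessary for any constant-factor FPT hardness of estimating minimum cuts with bundles of bounded size. Finally, we answer Schlotter's other question: a strict preference system at swap distance~$k$ from a master list has at most $2^{\lfloor k/2\rfloor}$ stable matchings, and this is attained for every~$k$.
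\end{abstract}

\section{Introduction}

In matching under preferences, agents are the vertices of a graph, and each of them ranks its neighbors. Many problems in this area become easier when all rankings come from a master list, a single order over the agents~\cite{IMS08}. Since a few anomalies are enough to destroy this property, Schlotter~\cite{Sch23} proposed three measures of how far a preference system~$\I$ is from having it: the least number of swaps, of edge deletions, or of vertex deletions that produce a master list. They are denoted by $\distswap(\I)$, $\distedge(\I)$, and $\distvert(\I)$.

With the distance as the parameter, two of these measures are well understood. Computing $\distswap$ is fixed-parameter tractable (FPT), while $\distvert$ has no FPT approximation within any computable function of the parameter unless $\mathsf{FPT}=\Wone$. The edge distance lies in between. The corresponding problem, \textsc{Master List by Edge Deletion} (MLED), is $\Wone$-hard but has an FPT 2-approximation. All these results are from~\cite{Sch23}, where it is asked whether the factor~2 can be improved. In this paper we determine exactly when it can.

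\subsection{Our contribution}

Our main result, Theorem~\ref{thm:main}, shows that the FPT approximation threshold of MLED is either~2 or~1. Which case occurs depends on the Parameterized Inapproximability Hypothesis (PIH), the parameterized analog of the PCP theorem.
\begin{itemize}
\item If PIH holds, then $\distedge$ cannot be estimated in FPT time within any constant factor below~2, even for strict preferences on bipartite graphs.
\item If PIH fails, then for every $\varepsilon>0$ it can be estimated in FPT time within a factor of $1+\varepsilon$, for all graphs and all weakly ordered preferences.
\end{itemize}
For algorithms that must output a deletion set, the same holds with the search version of PIH, which is implied by PIH. Thus our lower bound is conditional, but its assumption cannot be weakened. In particular, deriving any constant-factor hardness of estimating $\distedge$ from $\mathsf{FPT}\ne\Wone$ would derive PIH itself from $\mathsf{FPT}\ne\Wone$, which to our knowledge is an open problem.

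The lower bound adapts a known gadget; the main work is in the converse. We first express MLED as a constraint satisfaction problem with at most $2k$ variables and two kinds of constraints. Order constraints guarantee that we obtain a master list, so all of them must hold. Pairing constraints only save deletions, so a few of them may fail. The difficulty is that an approximation algorithm for constraint satisfaction may violate constraints of either kind. We overcome it by encoding the solutions of the order constraints as bit strings, so that each variable reads only logarithmically many bits and \emph{no} string yields conflicting values (Lemma~\ref{lem:local}). A Hadamard code then gives a gap-preserving reduction to 2-CSP.

Along the way we show that MLED is $\Wone$-complete, and the same method proves that PIH is necessary for the known inapproximability of bundled cuts. By a separate argument, we also improve the bound $2^{\distswap(\I)}$ of~\cite{Sch23} on the number of stable matchings in a strict preference system to the optimal $2^{\lfloor\distswap(\I)/2\rfloor}$. This settles the other question left open there.

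\subsection{Related work}

PIH was proposed by Lokshtanov et al.~\cite{LRSZ20}. Guruswami et al.~\cite{GLRSW24} derived it from the Exponential Time Hypothesis. We do not use the latter, for which refutations have been announced according to~\cite{DJOOW26}. Karthik et al.~\cite{KLM24} gave gap-preserving reductions from \textsc{$k$-Max-Coverage} and \textsc{$k$-Median} to 2-CSP, which are in the same spirit as our converse.

The closest earlier work concerns minimum cuts where edges are grouped into bundles and a whole bundle can be deleted at unit cost. Marx and Razgon~\cite{MR09} proved $\Wone$-hardness for bundles of size two. Dabrowski et al.~\cite{DJOOW24,DJOOW26} proved inapproximability: under PIH, bundles of size~$p$ admit no FPT $(p-\varepsilon)$-approximation. Our lower bound carries their argument for $p=2$ over to preference systems, using the gadget of~\cite{Sch23}. We are not aware of an earlier converse for these problems.

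Our converse builds on several known ideas. Flow-augmentation is due to Kim et al.~\cite{KKPW22}. Layered networks for feedback problems and the ordering of linked arcs along flow paths appear in~\cite{KKPW22,KMPSW24}, and Hatzel et al.~\cite{HJL23} described cuts by order constraints. The proof of Lemma~\ref{lem:local} uses pairwise consistency in lattices~\cite{BP75}, the replacement of inequalities by equations between binary prefixes (see e.g.~\cite{VW13}), and the coordinatewise sorting familiar from median stable matchings~\cite{TS98}. Vector-valued Hadamard codes were used in parameterized reductions by Lin~\cite{Lin21} and in~\cite{GLRSW24}.

\subsubsection{Organization.}
Section~\ref{sec:prelim} collects notation and the results we quote. Section~\ref{sec:initial} defines the problems and characterizes their solutions. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:further} treats bundled cuts and stable matchings, and Section~\ref{sec:summary} concludes.

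\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. All algorithms are deterministic, and $f$ always stands for some computable function.

\subsection{Graph-theoretic notions}

A \emph{network} is a digraph~$D$ with two distinguished vertices $s$ and~$t$, in which each arc is either \emph{soft} (of capacity~1) or \emph{hard} (of infinite capacity). A \emph{cut} is a set of soft arcs that meets every path from $s$ to~$t$. It is \emph{minimal} if no proper subset of it is a cut, and \emph{minimum} if no cut is smaller. For a set~$A$ of ordered vertex pairs, $D+A$ arises from~$D$ by adding these pairs as hard arcs.

\begin{theorem}[{Flow-augmentation~\cite[Theorem 1.2]{KKPW22}}]
\label{thm:flow}
Given a network~$D$ and an integer~$\kappa$, one can compute in time $f(\kappa)|D|^{O(1)}$ a family~$\mathcal A$ of subsets of $V(D)\times V(D)$ such that every minimal cut of~$D$ with at most~$\kappa$ arcs is a minimum cut of $D+A$ for some $A\in\mathcal A$.
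\end{theorem}

\subsection{Preference systems}

We follow the notation of~\cite{Sch23}. A \emph{preference system} $\I=(G,\preceq)$ consists of a graph $G=(V,E)$ and, for each $v\in V$, a weak order~$\preceq_v$ on its neighborhood~$N_G(v)$. Here $a\prec_v b$ means that $v$ prefers $b$ to~$a$, and $a\sim_v b$ means that they are tied. The system is \emph{strict} if all these orders are linear. For $S\subseteq E$, the system $\I-S$ has underlying graph $G-S$ and the inherited preferences.

\medskip\noindent
{\bf Master lists and distances.}
A \emph{master list} is a weak order on~$V$ whose restriction to $N_G(v)$ is $\preceq_v$ for every~$v$. The class of systems having one is~$\FamML$. We call $S\subseteq E$ \emph{feasible} if $\I-S\in\FamML$; this can be tested in polynomial time~\cite{Sch23}. The least size of a feasible set is $\distedge(\I)$.

Suppose that $\I$ is strict. Its \emph{preference digraph} has vertex set~$V$ and one arc $(a,b)$ for each triple with $a\prec_v b$. Clearly, $\I\in\FamML$ if and only if this digraph is acyclic. An \emph{inversion} with respect to a linear order~$\prec^\ml$ on~$V$ is a triple $(a,b;v)$ with $a\prec_v b$ and $b\prec^\ml a$. The least number of inversions over all choices of $\prec^\ml$ is $\distswap(\I)$. Equivalently, this is the least number of swaps of consecutive list elements that lead to a system in~$\FamML$.

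\medskip\noindent
{\bf Stable matchings.}
We write $M(v)$ for the partner of~$v$ in a matching~$M$. Every vertex prefers any neighbor to being unmatched. An edge \emph{blocks}~$M$ if its endpoints prefer each other to their situation in~$M$, and $M$ is \emph{stable} if no edge blocks it.

\subsection{Computational complexity}

An algorithm is \emph{FPT} with parameter~$k$ if it runs in time $f(k)n^{O(1)}$ on inputs of size~$n$.

\medskip\noindent
{\bf Constraint satisfaction.}
An instance~$\Gamma$ of \emph{2-CSP} consists of a simple graph $(U,\C)$ with $\C\neq\emptyset$, a finite nonempty domain~$\Sigma_u$ for each \emph{variable} $u\in U$, and a relation $R_e\subseteq\Sigma_u\times\Sigma_w$ for each \emph{constraint} $e=uw\in\C$. The \emph{value} of an assignment is the fraction of constraints it satisfies, and $\val(\Gamma)$ is the largest value of an assignment. The parameter is~$|U|$. We use PIH in its algorithmic form, together with its search version.
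\begin{description}
\item[PIH:] There is a $\gamma>0$ such that no FPT algorithm distinguishes instances with $\val(\Gamma)=1$ from those with $\val(\Gamma)<1-\gamma$.
\item[Search-PIH:] There is a $\gamma>0$ such that no FPT algorithm finds an assignment of value at least $1-\gamma$ in every instance with $\val(\Gamma)=1$.
\end{description}
PIH implies Search-PIH, since we can run a search algorithm up to its time bound and check its output.

\medskip\noindent
{\bf Two tools.}
Suppose that the graph of~$\Gamma$ is bipartite with sides $U_1$ and~$U_2$. We call $\Gamma$ a \emph{projection instance} if, in each constraint, every value of the variable in~$U_1$ is compatible with exactly one value of the variable in~$U_2$. The power $\Gamma^r$ has variable set $U_1^r\cup U_2^r$, product domains, and one constraint for each $r$-tuple of constraints, requiring all $r$ of them.

\begin{theorem}[Parallel repetition~\cite{Rao11}]
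\label{thm:rep}
There is an absolute constant $c>0$ such that every projection instance with $\val(\Gamma)\le1-\gamma$, where $\gamma>0$, satisfies $\val(\Gamma^r)\le\exp(-c\gamma^2r)$ for all $r\ge1$.
\end{theorem}

\begin{theorem}[Linearity test~\cite{BLR93}]
\label{thm:blr}
Let $F$ be a map between finite abelian groups. If $F(x+y)\ne F(x)+F(y)$ for at most a fraction $\delta<1/6$ of the pairs $(x,y)$, then $F$ differs from some homomorphism on at most a fraction~$2\delta$ of its arguments.
\end{theorem}

\section{Problem definition and initial results}
\label{sec:initial}

\subsection{Estimation and approximation}

The input of MLED is a preference system~$\I$ and an integer parameter $k\ge0$, and the question is whether $\distedge(\I)\le k$. For a constant $\rho\ge1$ we consider two relaxations.
\begin{itemize}
\item A \emph{$\rho$-estimation} accepts if $\distedge(\I)\le k$ and rejects if $\distedge(\I)>\rho k$.
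\item A \emph{$\rho$-approximation} outputs a feasible set of size at most $\rho k$ whenever $\distedge(\I)\le k$.
\end{itemize}
An FPT $\rho$-approximation yields an FPT $\rho$-estimation. Running the latter for $k=0,1,2,\dots$ determines $\distedge(\I)$ up to a factor of~$\rho$. Our starting point is the following.

\begin{theorem}[Schlotter~\cite{Sch23}]
\label{thm:sch}
MLED is $\Wone$-hard. It has an FPT 2-approximation, even for weakly ordered preferences.
\end{theorem}

\subsection{Characterization of feasible sets through levelings}
\label{sec:levelings}

An \emph{entry} is an ordered pair $h=(a,v)$ with $\{a,v\}\in E$; it stands for the occurrence of~$a$ in the list of~$v$. We write $\bar h=a$, and say that $h$ \emph{belongs to} the edge $e(h)=\{a,v\}$. Thus each edge has two entries. Let $H$ be the set of entries, and let $\Omega=V\cup H$. Given any function~$p$ on~$\Omega$, an entry~$h$ is \emph{displaced} if $p(h)\ne p(\bar h)$.

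A \emph{placement} is a function $p:\Omega\to\mathbb Q$ such that, for all $v\in V$ and $a,b\in N_G(v)$, we have $p(a,v)\le p(b,v)$ if and only if $a\preceq_v b$.

\begin{lemma}
\label{lem:placement}
A set $S\subseteq E$ is feasible if and only if there is a placement all of whose displaced entries belong to edges of~$S$.
\end{lemma}
\begin{proof}
The restriction of such a placement to~$V$ defines a master list for $\I-S$. Conversely, represent a master list for $\I-S$ by a function $p:V\to\mathbb Q$, and set $p(h)=p(\bar h)$ whenever $e(h)\notin S$. These values respect every list. An entry tied with an already placed one receives the same value. The remaining ties of each list, including those of size one, are inserted at suitable new rational values.
\qed
\end{proof}

Once a small feasible set is known, a bounded range of values suffices. Fix a feasible set~$S_0$ with $|S_0|\le2k$. Let $T$ be the set of its at most $4k$ entries, and let $L=8k$. A \emph{leveling} is a function $\ell:\Omega\to\{0,\dots,L\}$ such that
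\begin{description}
\item[(L1)] if $a\preceq_v b$, then $\ell(a,v)\le\ell(b,v)$;
\item[(L2)] if $a\prec_v b$ and $\ell(a,v)=\ell(b,v)$, then this common level is even;
\item[(L3)] $\ell(h)$ is odd for every $h\in T$.
\end{description}

\begin{lemma}
\label{lem:leveling}
A set $S\subseteq E$ is feasible if and only if there is a leveling all of whose displaced entries belong to edges of~$S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:placement}, it suffices to convert placements and levelings into each other without displacing any new entry.

Given a placement~$p$, let $c_1<\dots<c_r$ be its values on~$T$, and define
\[
\ell(x)=|\{i:c_i<p(x)\}|+|\{i:c_i\le p(x)\}|\le 2r\le L.
\]
This is a nondecreasing function of $p(x)$, so (L1) holds and no new entry is displaced. Moreover, $\ell(x)=2i-1$ exactly if $p(x)=c_i$, which gives (L2) and~(L3).

Conversely, let $\ell$ be a leveling. Take a placement~$p_0$ that displaces only entries of~$T$, rescaled to have values in $(0,1)$. Set $p(x)=\ell(x)$ if $\ell(x)$ is odd, and $p(x)=\ell(x)+p_0(x)$ otherwise. Tied entries of a list agree under both $\ell$ and~$p_0$, and hence under~$p$. If $a\prec_v b$, then either $\ell(a,v)<\ell(b,v)$, or the two levels are equal and even; in both cases $p(a,v)<p(b,v)$. So $p$ is a placement. Finally, suppose $\ell(h)=\ell(\bar h)$. If this level is odd, then $p(h)=p(\bar h)$. If it is even, then $h\notin T$ by~(L3), so $p_0(h)=p_0(\bar h)$ and again $p(h)=p(\bar h)$.
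\qed
\end{proof}

\section{Approximating the edge distance from a master list}
\label{sec:main}

We can now state our main result.

\begin{theorem}
\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] PIH holds.
\item[(b)] For every $\varepsilon\in(0,1)$, MLED has no FPT $(2-\varepsilon)$-estimation, even if the graph is bipartite and preferences are strict.
\item[(c)] For some $\varepsilon>0$, MLED with weakly ordered preferences has no FPT $(1+\varepsilon)$-estimation.
\end{itemize}
The three statements obtained by replacing PIH with Search-PIH and ``estimation'' with ``approximation'' are also equivalent to each other.
\end{theorem}

The implication (b)~$\Rightarrow$~(c) is trivial. We prove (a)~$\Rightarrow$~(b) in Section~\ref{sec:lower}, and (c)~$\Rightarrow$~(a) in Sections~\ref{sec:monotone}--\ref{sec:back}.

\subsection{The lower bound for strict preferences}
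\label{sec:lower}

The construction below is a variant of the one used for $\Wone$-hardness in~\cite{Sch23}. We compute its optimum exactly.

\begin{lemma}
\label{lem:gadget}
Given a bipartite instance~$\Gamma$ of 2-CSP with constraint set~$\C$, one can construct in polynomial time a strict preference system~$\I$ on a bipartite graph with
\[
\distedge(\I)=(2-\val(\Gamma))\,|\C|.
\]
From any feasible set~$S$ one can compute in polynomial time an assignment satisfying at least $2|\C|-|S|$ constraints.
\end{lemma}
\begin{proof}
Let $U_1$ and $U_2$ be the sides of~$\Gamma$. We may assume that no variable is isolated and, by duplicating values, that each domain has at least two elements. Identify $\Sigma_u$ with the integers modulo $|\Sigma_u|$.

We first define a digraph~$D$. It has a vertex $(u,a)$ for each variable~$u$ and each $a\in\Sigma_u$. It also has four vertices $p_\tau,p'_\tau,q_\tau,q'_\tau$ for each triple $\tau=(e,a,b)$ with $(a,b)\in R_e$, where $e=uw$, $u\in U_1$, and $w\in U_2$. For each such constraint~$e$ and each $a\in\Sigma_u$, we add a path $P(u,a,e)$ from $(u,a)$ to $(u,a+1)$ whose inner vertices are the pairs $p_\tau,p'_\tau$, one after the other, for all triples $\tau=(e,a,\cdot)$. Likewise, for each $b\in\Sigma_w$ we add a path $P(w,b,e)$ from $(w,b)$ to $(w,b+1)$ through the pairs $q_\tau,q'_\tau$ for all triples $\tau=(e,\cdot,b)$. A path without inner vertices is a single arc. Parallel arcs are kept, so all these paths are arc-disjoint.

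The vertices of~$D$ are the \emph{main} vertices of~$\I$. For each~$\tau$ we add the edges $\{p_\tau,q_\tau\}$, $\{p'_\tau,q_\tau\}$, and $\{p_\tau,q'_\tau\}$, and set
\[
p_\tau\prec_{q_\tau}p'_\tau\qquad\text{and}\qquad q_\tau\prec_{p_\tau}q'_\tau .
\]
For each arc $(x,y)$ of~$D$ that is not of the form $(p_\tau,p'_\tau)$ or $(q_\tau,q'_\tau)$, we add a \emph{dummy} vertex~$z$ adjacent only to $x$ and~$y$, with $x\prec_z y$. Main vertices prefer their main neighbors to dummies, and they rank dummies by one fixed linear order. The graph is bipartite: one class consists of the main vertices on the paths of~$U_1$ and the dummies of the paths of~$U_2$.

In the preference digraph, the dummies induce an acyclic subgraph, no arc leads from a main vertex to a dummy, and the main vertices induce~$D$. Deleting $\{p_\tau,q_\tau\}$ from~$\I$ destroys the two arcs $(p_\tau,p'_\tau)$ and $(q_\tau,q'_\tau)$, whereas deleting any other edge destroys exactly one arc of~$D$. The cycles of~$D$ are obtained by fixing a variable~$u$ and choosing one path $P(u,a,\cdot)$ for each $a\in\Sigma_u$. Hence $S$ is feasible if and only if every variable~$u$ has a value~$a_u$ such that $S$ destroys an arc on each path $P(u,a_u,\cdot)$.

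Fix an assignment $(a_u)$ and a constraint $e=uw$. The paths $P(u,a_u,e)$ and $P(w,a_w,e)$ can always be broken by two deletions, and they can be broken by one exactly if $(a_u,a_w)\in R_e$. No edge affects the paths of two different constraints. So the cheapest set that breaks all paths selected by $(a_u)$ has size $2|\C|$ minus the number of satisfied constraints. Both claims follow.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, (a) $\Rightarrow$ (b)]
Suppose that (b) fails for some~$\varepsilon$, and fix any $\gamma\in(0,1)$. Let $\Gamma$ be an instance of 2-CSP on the graph $(U,\C)$. We may assume that its relations are nonempty, as otherwise it is visibly unsatisfiable.

Define a projection instance~$\widehat\Gamma$ with sides $\C$ and~$U$. The domain of $e\in\C$ is~$R_e$, and for each $u\in e$ a constraint requires the pair assigned to~$e$ to agree with the value of~$u$. If $\Gamma$ is satisfiable, then so is~$\widehat\Gamma$. If $\val(\Gamma)<1-\gamma$, then $\val(\widehat\Gamma)\le1-\gamma/2$. By Theorem~\ref{thm:rep} there is an integer~$r$, depending only on $\gamma$ and~$\varepsilon$, such that
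\begin{equation}
\label{eq:amplify}
\val(\Gamma)<1-\gamma\quad\Longrightarrow\quad\val(\widehat\Gamma^r)<\varepsilon .
\end{equation}
Apply Lemma~\ref{lem:gadget} to $\widehat\Gamma^r$, and let $k=(2|\C|)^r$ be its number of constraints. If $\Gamma$ is satisfiable, then $\distedge(\I)=k$. If $\val(\Gamma)<1-\gamma$, then $\distedge(\I)>(2-\varepsilon)k$. As $k$ is bounded in terms of~$|U|$ and $\gamma$ was arbitrary, an FPT $(2-\varepsilon)$-estimation refutes PIH.

For the search version, let $\Gamma$ be satisfiable. A $(2-\varepsilon)$-approximation and Lemma~\ref{lem:gadget} give an assignment for $\widehat\Gamma^r$ of value at least~$\varepsilon$. Let $\Gamma_0$ arise from~$\Gamma$ by keeping only those values that occur somewhere in this assignment. It is then also an assignment for $\widehat\Gamma_0^r$, so applying~\eqref{eq:amplify} to $\Gamma_0$ gives $\val(\Gamma_0)\ge1-\gamma$. The domain sizes of~$\Gamma_0$ are bounded in terms of $|U|$ and~$r$, so exhaustive search finds an assignment of value at least $1-\gamma$ in FPT time. This refutes Search-PIH.
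\qed
\end{proof}

\subsection{From weakly ordered preferences to monotone systems}
\label{sec:monotone}

A \emph{monotone system}~$\Phi$ has variables $x_1,\dots,x_m$ with finite, nonempty, linearly ordered domains $\Sigma_1,\dots,\Sigma_m$, and a set of implications of the form
\[
x_i\ge a\ \Longrightarrow\ x_j>b\qquad(i\ne j,\ a\in\Sigma_i,\ b\in\Sigma_j).
\]
A \emph{solution} is a tuple satisfying all implications. The set of solutions is closed under coordinatewise minimum and maximum. The least solution with $x_i\ge a$, if there is one, can be found in polynomial time: start with $x_i=a$ and all other variables at their minimum, and keep raising the variable on the right of a violated implication by one step.

\begin{lemma}
\label{lem:model}
Given $(\I,k)$ with $\I\notin\FamML$, one can compute in FPT time a list of pairs $(\Phi,\Pi)$. Here $\Phi$ is a monotone system with $m\le2k$ variables whose values are entries, and $\Pi$ is a set of disjoint pairs from~$[m]$ with $m-|\Pi|\le k$. The list has the following properties.
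\begin{itemize}
\item[(i)] For every solution $(h_1,\dots,h_m)$ of a listed system, $\{e(h_1),\dots,e(h_m)\}$ is feasible.
\item[(ii)] If $\distedge(\I)\le k$, then for some listed pair $(\Phi,\Pi)$ the system $\Phi$ has a solution with $e(h_i)=e(h_{i'})$ for all $\{i,i'\}\in\Pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Run the 2-approximation of Theorem~\ref{thm:sch}. If it does not return a feasible set~$S_0$ with $|S_0|\le2k$, then $\distedge(\I)>k$ and we output the empty list. Otherwise, define $T$, $L$, and levelings as in Section~\ref{sec:levelings}.

\medskip\noindent
{\bf The network.}
Let $D$ have the vertices $s$, $t$, and $x^j$ for $x\in\Omega$ and $j\in[L]$. We write $x^0=s$ and $x^{L+1}=t$. The hard arcs are
\begin{align*}
x^j&\to x^{j-1} &&\text{for $x\in\Omega$ and $2\le j\le L$},\\
(a,v)^j&\to(b,v)^j &&\text{for $a\preceq_v b$, $a\ne b$, and $j\in[L]$},\\
(a,v)^j&\to(b,v)^{j+1} &&\text{for $a\prec_v b$ and odd $j\in[L]$},\\
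h^j&\to h^{j+1} &&\text{for $h\in T$ and even $j\in\{0,\dots,L\}$}.
\end{align*}
In each \emph{layer} $j\in[L]$, every entry~$h$ \emph{owns} two soft arcs, one in each \emph{direction}: $h^j\to\bar h^j$ and $\bar h^j\to h^j$.

Consider the vertex sets~$X$ with $s\in X$ and $t\notin X$ that no hard arc leaves. These are exactly the sets $\{s\}\cup\{x^j:1\le j\le\ell(x)\}$ where $\ell$ is a leveling. Indeed, the first kind of arc forces this shape, and the other three express (L1)--(L3). An entry is displaced by~$\ell$ exactly if it owns an arc leaving~$X$, and all arcs of one entry that leave~$X$ have the same direction. By Lemma~\ref{lem:leveling}, we obtain:
\begin{equation}
\label{eq:cut}
\text{$S$ is feasible if and only if the arcs owned by its entries form a cut of $D$.}
\end{equation}
In particular, the empty set is not a cut.

\medskip\noindent
{\bf Flow paths.}
Apply Theorem~\ref{thm:flow} with $\kappa=4kL$. For each $A\in\mathcal A$ such that the maximum flow value~$\lambda$ of $D+A$ is at most~$\kappa$, compute paths $P_1,\dots,P_\lambda$ from $s$ to~$t$ in $D+A$, no two sharing a soft arc. Note that $\lambda\ge1$. Let $D^\circ$ be $D+A$ without the soft arcs of these paths. For soft arcs $\sigma$ on~$P_r$ and $\sigma'$ on~$P_{r'}$, where $r=r'$ is allowed, we say that $\sigma$ \emph{leaks to}~$\sigma'$ if $D^\circ$ contains a possibly trivial path from a vertex of~$P_r$ before~$\sigma$ to a vertex of~$P_{r'}$ after~$\sigma'$. The tail of an arc counts as being before it, and its head as being after it.

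Choose a soft arc $\sigma_r$ on each~$P_r$. We claim that
\begin{equation}
\label{eq:leak}
\text{$\{\sigma_1,\dots,\sigma_\lambda\}$ is a cut of $D+A$ if and only if no $\sigma_r$ leaks to any $\sigma_{r'}$.}
\end{equation}
A leak immediately gives a walk from $s$ to~$t$ that avoids the chosen arcs. Conversely, let $Q$ be a path from $s$ to~$t$ that avoids them. Call a vertex \emph{early} if it lies before $\sigma_r$ on some~$P_r$, and \emph{late} if it lies after $\sigma_r$ on some~$P_r$. Let $w$ be the first late vertex of~$Q$, and let $u$ be the last early vertex of~$Q$ up to and including~$w$. No arc of~$Q$ between $u$ and~$w$ has a late tail or an early head. However, every unchosen arc of a flow path has two early ends or two late ends. So this part of~$Q$ lies in~$D^\circ$ and witnesses a leak, proving~\eqref{eq:leak}.

\medskip\noindent
{\bf The systems.}
We try all choices of
\begin{itemize}
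\item a partition of $[\lambda]$ into $m\le2k$ nonempty parts $J_1,\dots,J_m$,
\item a direction for each part, and a layer $j(r)$ for each $r\in[\lambda]$,
\item a set $\Pi$ of disjoint pairs from $[m]$ with $m-|\Pi|\le k$.
\end{itemize}
The number of choices is bounded in terms of~$k$. For $r\in J_i$, let $\sigma_r(h)$ be the arc owned by~$h$ that has layer $j(r)$ and the direction of~$J_i$. Let $\Sigma_i$ consist of those entries~$h$ for which $\sigma_r(h)$ lies on~$P_r$ for all $r\in J_i$, and $\sigma_r(h)$ does not leak to $\sigma_{r'}(h)$ for any $r,r'\in J_i$. We discard the choice if some $\Sigma_i$ is empty.

Each path $P_r$ with $r\in J_i$ orders $\Sigma_i$ linearly, and we claim that these orders coincide. Suppose that $P_r$ and $P_{r'}$ disagree, where $j(r)\ge j(r')$. Then there are $h,h'\in\Sigma_i$ such that $h$ comes before $h'$ on~$P_r$ but after it on~$P_{r'}$. Since $\sigma_r(h)$ and $\sigma_{r'}(h)$ have the same direction, their heads are $x^{j(r)}$ and $x^{j(r')}$ for the same $x\in\Omega$. The former lies before $\sigma_r(h')$, the latter lies after $\sigma_{r'}(h')$, and hard arcs lead from the former to the latter. So $\sigma_r(h')$ leaks to $\sigma_{r'}(h')$, contradicting $h'\in\Sigma_i$. We equip $\Sigma_i$ with this common order.

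For $i\ne i'$, $h\in\Sigma_i$, and $h'\in\Sigma_{i'}$, we add the implication $x_i\ge h\Rightarrow x_{i'}>h'$ to~$\Phi$ whenever $\sigma_r(h)$ leaks to $\sigma_{r'}(h')$ for some $r\in J_i$ and $r'\in J_{i'}$. A leak persists if its first arc is moved later or its second arc is moved earlier. By~\eqref{eq:leak}, the solutions of~$\Phi$ are therefore exactly the tuples $(h_1,\dots,h_m)$ of entries for which the arcs $\sigma_r(h_i)$, where $i\in[m]$ and $r\in J_i$, lie on their respective paths and form a cut of $D+A$. Such a cut is also a cut of~$D$, so (i) follows from~\eqref{eq:cut}.

To prove (ii), let $S$ be feasible with $|S|\le k$. Its entries own at most $4kL$ arcs, and by~\eqref{eq:cut} these include a minimal cut~$Z$ of~$D$. For some $A\in\mathcal A$, the set $Z$ is a minimum cut of $D+A$, so it consists of exactly one arc from each flow path. Let $h_1,\dots,h_m$ be the owners of these arcs, and let $J_i$ index the paths whose arc is owned by~$h_i$. By minimality, all arcs of~$Z$ leave the set of vertices reachable from~$s$ in $D-Z$. Hence arcs of~$Z$ with the same owner have the same direction. So for the right choice of layers and directions, $(h_1,\dots,h_m)$ is a solution. Let $\Pi$ contain the pairs $\{i,i'\}$ with $i\neq i'$ and $e(h_i)=e(h_{i'})$. These pairs are disjoint because an edge has only two entries, and $m-|\Pi|\le|S|\le k$.
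\qed
\end{proof}

Lemma~\ref{lem:model} already determines the exact complexity of MLED.

\begin{corollary}
\label{cor:complete}
MLED is $\Wone$-complete with parameter~$k$, even if ties are allowed.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sch}, it suffices to reduce MLED to \textsc{Clique}. Assume $k\ge1$ and $\I\notin\FamML$, as the other cases are easy. For each listed pair $(\Phi,\Pi)$, create a graph on the vertices $(i,h)$ with $h\in\Sigma_i$. For $i\ne i'$, join $(i,h)$ and $(i',h')$ unless these two values violate an implication, or $\{i,i'\}\in\Pi$ and $e(h)\ne e(h')$. Add $2k-m$ universal vertices to this graph. By Lemma~\ref{lem:model}, the disjoint union of these graphs has a clique of size $2k$ exactly if $\distedge(\I)\le k$.
\qed
\end{proof}

\subsection{Local encodings of monotone systems}

A \emph{local encoding} of width~$d$ for a monotone system~$\Phi$ consists of a set $B=B_1\cup\dots\cup B_m$ of bit positions with $|B_i|\le d$, and partial functions $g_i:\{0,1\}^{B_i}\to\Sigma_i$ given by their tables. For $z\in\{0,1\}^B$, we write $g_i(z)$ for $g_i(z|_{B_i})$. We require the following property:
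\begin{description}
\item[(E)] for every $z\in\{0,1\}^B$, there is a solution~$x$ of~$\Phi$ such that $x_i=g_i(z)$ whenever $g_i(z)$ is defined.
\end{description}
The encoding \emph{produces} a solution~$x$ if some $z$ satisfies $g_i(z)=x_i$ for all~$i$. The next lemma is the key step of our proof. Its point is that the width is logarithmic, with no factor depending on~$m$.

\begin{lemma}
\label{lem:local}
Let $\Phi$ be a monotone system with $m$ variables, let $n=\sum_i|\Sigma_i|$, and let $d=\lfloor\log_2n\rfloor+1$. In time $f(m)n^{O(1)}$ one can compute a list of local encodings of width~$d$ such that every solution of~$\Phi$ is produced by one of them. Given~$z$, a solution as in~(E) can be found in polynomial time.
\end{lemma}
\begin{proof}
If $\Phi$ has no solution, we return the empty list. Otherwise we proceed in four steps.

\medskip\noindent
{\bf Step 1: pairwise consistency.}
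For $a\in\Sigma_i$, let $x^{i,a}$ be the least solution with $x_i\ge a$. Some solution has $x_i=a$ exactly if $x^{i,a}$ exists and its $i$-th coordinate is~$a$. Delete all other values. For the remaining ones, let $\varphi_{ij}(a)$ be the $j$-th coordinate of~$x^{i,a}$. Each function $\varphi_{ij}$ is nondecreasing, and every solution satisfies
\begin{equation}
\label{eq:pair}
\varphi_{ij}(x_i)\le x_j
\end{equation}
for all $i\ne j$. Conversely, suppose that values $(a_i)_{i\in W}$ satisfy~\eqref{eq:pair} for all distinct $i,j\in W$, where $\emptyset\ne W\subseteq[m]$. Then the coordinatewise maximum of the tuples $x^{i,a_i}$, $i\in W$, is a solution. Its $j$-th coordinate is $\max_{i\in W}\varphi_{ij}(a_i)=a_j$ for each $j\in W$. Hence, to obtain (E) and the last claim of the lemma, it suffices that any two defined values satisfy~\eqref{eq:pair}.

\medskip\noindent
{\bf Step 2: from inequalities to equations.}
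Rename the values in each domain as $0,1,2,\dots$, keeping their order. Two integers $y,y'\in\{0,\dots,2^d-1\}$ satisfy $y\le y'$ if and only if there is a $q\in\{0,\dots,d\}$ such that $\lfloor y/2^q\rfloor=\lfloor y'/2^q\rfloor$ and, if $q\ge1$, the bit of weight $2^{q-1}$ is 0 in~$y$ and 1 in~$y'$. For each ordered pair $(i,j)$ of distinct indices we try all values of~$q$, taking $y=\varphi_{ij}(x_i)$ and $y'=x_j$. The conditions on single bits only restrict the domains.

We obtain at most $(d+1)^{m^2}$ systems~$\Psi$. Each consists of subdomains $\Sigma'_i\subseteq\Sigma_i$ and equations
\begin{equation}
\label{eq:eq}
\alpha_{ij}(x_i)=\beta_{ij}(x_j)\qquad(i\ne j)
\end{equation}
with nondecreasing functions $\alpha_{ij}$ and~$\beta_{ij}$. Every solution of~$\Phi$ solves one of these systems. Within the subdomains, \eqref{eq:eq} implies~\eqref{eq:pair} for the same pair $(i,j)$.

\medskip\noindent
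{\bf Step 3: a common scale.}
Fix $\Psi$. For $a\in\Sigma'_i$, we can find a solution of~$\Psi$ with $x_i=a$, if one exists, as follows. Temporarily restrict $\Sigma'_i$ to~$\{a\}$, and repeatedly delete any value that has no partner in some equation. If no domain becomes empty, then the two sides of each equation attain the same set of values. By monotonicity, the minima of the remaining domains then form a solution.

Skip $\Psi$ if it has no solution. Otherwise, we have found at most $n\le2^d$ solutions that together use every value occurring in any solution of~$\Psi$. Repeat some of them to get a list of exactly $2^d$ solutions, and sort each coordinate separately. Let
\[
y_i(0)\le y_i(1)\le\dots\le y_i(2^d-1)
\]
be the sorted $i$-th coordinates. The sequences $\alpha_{ij}(y_i(\theta))$ and $\beta_{ij}(y_j(\theta))$, indexed by~$\theta$, are nondecreasing arrangements of the same multiset. They are therefore equal, and we write
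\[
\chi_{ij}(\theta)=\alpha_{ij}(y_i(\theta))=\beta_{ij}(y_j(\theta)).
\]
Every solution of~$\Psi$ has the form $x_i=y_i(\theta_i)$ for some $\theta_1,\dots,\theta_m$. For values of this form, \eqref{eq:eq} reads $\chi_{ij}(\theta_i)=\chi_{ij}(\theta_j)$.

\medskip\noindent
{\bf Step 4: sharing prefixes.}
View each $\theta_i$ as a string of $d$ bits, the most significant one first. We try all choices of numbers $d_{ij}=d_{ji}\in\{0,\dots,d\}$ for $i\ne j$. Let $B$ arise from $[m]\times[d]$ by identifying $(i,q)$ with $(j,q)$ whenever $q\le d_{ij}$, and let $B_i$ consist of the classes of $(i,1),\dots,(i,d)$. A string $z\in\{0,1\}^B$ defines numbers $\theta_1,\dots,\theta_m$, where $\theta_i$ is read from~$B_i$.

Let $\mu_{ij}(\theta)$ be the $d$-bit number consisting of the first $d_{ij}$ bits of~$\theta$ followed by $10\dots0$; if $d_{ij}=d$, then $\mu_{ij}(\theta)=\theta$. Note that $\mu_{ij}=\mu_{ji}$, and that $\mu_{ij}(\theta_i)=\mu_{ij}(\theta_j)$ for every~$z$. We set $g_i(z)=y_i(\theta_i)$ if
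\begin{equation}
\label{eq:good}
\chi_{ij}(\theta_i)=\chi_{ij}(\mu_{ij}(\theta_i))\quad\text{and}\quad
\chi_{ji}(\theta_i)=\chi_{ji}(\mu_{ij}(\theta_i))\qquad\text{for all $j\ne i$},
\end{equation}
and we leave $g_i(z)$ undefined otherwise. This depends only on the bits in~$B_i$.

If $g_i(z)$ and $g_j(z)$ are both defined, then
\[
\chi_{ij}(\theta_i)=\chi_{ij}(\mu_{ij}(\theta_i))=\chi_{ij}(\mu_{ij}(\theta_j))=\chi_{ij}(\theta_j).
\]
So these two values satisfy~\eqref{eq:eq}, and hence~\eqref{eq:pair}. By Step~1, property~(E) holds.

Now let $x$ be a solution of~$\Phi$. Take a system~$\Psi$ that it solves, write $x_i=y_i(\theta_i)$, and let $d_{ij}$ be the length of the longest common prefix of $\theta_i$ and~$\theta_j$. Identified positions then carry equal bits, so $\theta_1,\dots,\theta_m$ arise from some~$z$. By the choice of~$d_{ij}$, the number $\mu_{ij}(\theta_i)$ lies in the closed interval between $\theta_i$ and~$\theta_j$. Each of the nondecreasing functions $\chi_{ij}$ and $\chi_{ji}$ takes equal values at the two ends of this interval, so it is constant on it. Thus \eqref{eq:good} holds for all~$i$, and the encoding produces~$x$.

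Each encoding is computed in polynomial time, as $2^d\le2n$. Their number is at most $(d+1)^{2m^2}\le(2m^2)!\cdot\exp(d+1)\le f(m)n^{O(1)}$.
\qed
\end{proof}

\subsection{Back to constraint satisfaction}
\label{sec:back}

It remains to make sure that all variables read their bits from one common string. This is a linear condition, so a Hadamard code can enforce it.

\begin{lemma}
\label{lem:hadamard}
Let $B=C_1\cup\dots\cup C_\nu$ with $1\le|C_c|\le w$, and for each $c\in[\nu]$ let a predicate on $\{0,1\}^{C_c}$ be given by its table. In time $f(\nu)2^{O(w)}$ one can construct an instance~$\Gamma$ of 2-CSP with at most $f(\nu)$ variables such that:
\begin{itemize}
\item[(i)] if some $z\in\{0,1\}^B$ satisfies all predicates, then $\Gamma$ is satisfiable;
\item[(ii)] from an assignment of value at least $1-\gamma$, where $\gamma\le1/500$, one can compute within the same time bound a string~$z$ that violates at most $25\gamma\nu$ predicates.
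\end{itemize}
\end{lemma}
\begin{proof}
Group the positions according to which sets~$C_c$ contain them; there are fewer than $2^\nu$ groups. Split each group into blocks of $b=\lceil w/2^\nu\rceil$ positions, padding its last block if necessary. Each $C_c$ is a union of groups, so it is covered by at most $w/b+2^\nu\le K$ blocks, where $K=2^{\nu+1}$. The total number~$R$ of blocks is at most $\nu K$.

We represent $z$ by a matrix $X\in\FF^{R\times b}$ with one row per block. Let $Y_c\in\FF^{K\times R}$ select the rows covering~$C_c$, with any unused rows of~$Y_c$ being zero. Then the $c$-th predicate has the form $Y_cX\in\mathcal P_c$ for a set $\mathcal P_c\subseteq\FF^{K\times b}$. Note that $K$ and $R$ are bounded in terms of~$\nu$, while $Kb\le2w+K$.

For a table $F:\FF^{K\times R}\to\FF^{K\times b}$, consider the following test. Choose $Y,Y'\in\FF^{K\times R}$, $Q\in\FF^{K\times K}$, and $c\in[\nu]$ uniformly and independently, and check that
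\begin{align}
F(Y+Y')&=F(Y)+F(Y'),\label{eq:t1}\\
F(QY+Y')&=QF(Y)+F(Y'),\label{eq:t2}\\
F(Y_c+Y')+F(Y')&\in\mathcal P_c.\label{eq:t3}
\end{align}
The test reads $F$ at no more than five arguments, each of them uniformly distributed. If $X$ satisfies all predicates, then the table $F(Y)=YX$ always passes.

Suppose that $F$ fails with probability at most $\delta\le1/100$. By~\eqref{eq:t1} and Theorem~\ref{thm:blr}, it differs from an $\FF$-linear map~$\Lambda$ on at most a fraction~$2\delta$ of its arguments. By~\eqref{eq:t2}, the bilinear map $(Q,Y)\mapsto\Lambda(QY)+Q\Lambda(Y)$ vanishes with probability at least $1-7\delta>3/4$. A nonzero bilinear map over~$\FF$ is nonzero with probability at least~$1/4$. Hence $\Lambda(QY)=Q\Lambda(Y)$ for all $Q$ and~$Y$.

Let $E_{ij}\in\FF^{K\times R}$ and $E'_{i1}\in\FF^{K\times K}$ denote matrix units. Define $X$ by letting its $j$-th row be the first row of $\Lambda(E_{1j})$. Then
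\[
\Lambda(E_{ij})=\Lambda(E'_{i1}E_{1j})=E'_{i1}\Lambda(E_{1j})=E_{ij}X,
\]
so $\Lambda(Y)=YX$ for all~$Y$ by linearity. Now \eqref{eq:t3} shows that $Y_cX\in\mathcal P_c$ for all but a fraction~$5\delta$ of the indices~$c$. We can compute $X$ from~$F$, because for every fixed~$Y$ we have $\Lambda(Y)=F(Y+Y')+F(Y')$ for at least a fraction $1-4\delta>1/2$ of the matrices~$Y'$.

To define $\Gamma$, create a variable with domain $\FF^{K\times b}$ for each argument of~$F$. Also create a variable for each outcome $(Y,Y',Q,c)$, whose values are the assignments to the arguments read for this outcome. Join it to each of these arguments by a constraint requiring that its assignment passes the test and agrees with the value of that argument. The number of variables is bounded in terms of~$\nu$, and the domains have size at most $2^{5Kb}\le f(\nu)2^{10w}$. Claim~(i) is immediate. Each outcome has at most five constraints, and at least one of them is violated if the table given by the argument variables fails on this outcome. So an assignment of value at least $1-\gamma$ gives a table with $\delta\le5\gamma$, which proves~(ii).
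\qed
\end{proof}

We are ready to finish the proof; see Algorithm~\ref{alg:main} for a summary.

\begin{algorithm}[t]
\caption{A $(1+\varepsilon)$-estimation for MLED on input $(\I,k)$, if PIH fails}
\label{alg:main}
\begin{algorithmic}[1]
\If{$\I\in\FamML$} accept.
\EndIf
\ForAll{pairs $(\Phi,\Pi)$ listed by Lemma~\ref{lem:model}}
  \ForAll{local encodings of $\Phi$ listed by Lemma~\ref{lem:local}}
    \If{$\Pi=\emptyset$} accept.
    \EndIf
    \State Build $\Gamma$ by Lemma~\ref{lem:hadamard}, using one predicate for each pair in $\Pi$.
    \If{the gap algorithm for 2-CSP accepts $\Gamma$} accept.
    \EndIf
  \EndFor
\EndFor
\State Reject.
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}, (c) $\Rightarrow$ (a)]
Suppose that PIH fails. Fix $\varepsilon>0$, and let $\gamma=\min\{\varepsilon/25,1/500\}$. Then there is an FPT \emph{gap algorithm} that accepts every satisfiable instance of 2-CSP and rejects every instance of value below $1-\gamma$.

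Let $(\I,k)$ be our input; we may assume $\I\notin\FamML$. Consider each pair $(\Phi,\Pi)$ from Lemma~\ref{lem:model} and each local encoding of~$\Phi$ from Lemma~\ref{lem:local}. If $\Pi=\emptyset$, then $m\le k$. In this case (E) provides a solution of~$\Phi$, hence a feasible set of size at most~$k$, and we accept. Otherwise, for each $\{i,i'\}\in\Pi$ we form the predicate
\[
\text{``$g_i(z)$ and $g_{i'}(z)$ are both defined and belong to the same edge''}
\]
on the positions $B_i\cup B_{i'}$. Positions that no predicate reads are set to zero. There are $|\Pi|\le m/2\le k$ predicates. Each reads at most $2d$ bits, and $2^d\le 2\sum_i|\Sigma_i|\le8k|E|$. So Lemma~\ref{lem:hadamard} builds in FPT time an instance~$\Gamma$ whose number of variables is bounded in terms of~$k$. We accept if the gap algorithm accepts any of these instances. The total running time is FPT.

If $\distedge(\I)\le k$, then the solution in Lemma~\ref{lem:model}(ii) is produced by one of the encodings. Either $\Pi=\emptyset$ or the corresponding~$\Gamma$ is satisfiable, so we accept.

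Conversely, suppose that some $\Gamma$ is accepted. Then it has an assignment of value at least $1-\gamma$, and Lemma~\ref{lem:hadamard} yields a string~$z$ violating at most $\varepsilon|\Pi|$ predicates. By~(E), the defined values $g_i(z)$ extend to a solution $(h_1,\dots,h_m)$ of~$\Phi$. The set $\{e(h_1),\dots,e(h_m)\}$ is feasible by Lemma~\ref{lem:model}(i). At least $(1-\varepsilon)|\Pi|$ disjoint pairs of indices contribute only one edge each, so its size is at most
\[
m-(1-\varepsilon)|\Pi|\le k+\varepsilon|\Pi|\le(1+\varepsilon)k.
\]
Thus we have an FPT $(1+\varepsilon)$-estimation.

If Search-PIH fails, we instead run the search algorithm for~$\gamma$ on each~$\Gamma$, up to its time bound, and check its output. When $\distedge(\I)\le k$, we either meet the case $\Pi=\emptyset$ or obtain an assignment of value at least $1-\gamma$. All the steps that turn it into a feasible set are constructive, so we get an FPT $(1+\varepsilon)$-approximation.
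\qed
\end{proof}

\section{Bundled cuts and stable matchings}
\label{sec:further}

\subsection{Minimum cuts with bundles}

Fix $p\ge2$. In \textsc{$p$-Bundled Cut} we are given a network, a partition of its soft arcs into \emph{bundles} of size at most~$p$, and a parameter~$k$. We ask for a cut that meets at most $k$ bundles; estimations are defined as for MLED. This includes the undirected version, since a deletable edge $\{u,v\}$ can be replaced by a soft arc $x\to y$ on new vertices, with hard arcs from $u$ and $v$ to~$x$ and from $y$ to $u$ and~$v$. Under PIH, there is no FPT $(p-\varepsilon)$-estimation for this problem~\cite{DJOOW26}. We show that this assumption is necessary.

\begin{theorem}
\label{thm:bundled}
If PIH fails, then \textsc{$p$-Bundled Cut} has an FPT $(1+\varepsilon)$-estimation for all fixed $p$ and $\varepsilon>0$.
\end{theorem}
\begin{proof}
We may assume that the empty set is not a cut. Apply Theorem~\ref{thm:flow} with $\kappa=pk$, and for each augmented network with flow value $\lambda\le\kappa$ take flow paths $P_1,\dots,P_\lambda$. Create one variable per path, ranging over those of its soft arcs that do not leak to themselves, and express leaks between different paths by implications as in Lemma~\ref{lem:model}. The proof of~\eqref{eq:leak} applies to any network, so the solutions of this monotone system are exactly the minimum cuts of the augmented network.

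Try all local encodings from Lemma~\ref{lem:local} and all partitions of~$[\lambda]$ into at most $k$ groups of size at most~$p$. For each group, form the predicate stating that its variables are defined and lie in one bundle. It reads at most $pd$ bits, so Lemma~\ref{lem:hadamard} runs in FPT time. Accept if the gap algorithm for $\gamma=\min\{\varepsilon/(25p),1/500\}$ accepts one of the resulting instances.

A cut meeting at most $k$ bundles contains a minimal cut with at most $pk$ arcs, and this makes one of the instances satisfiable. Conversely, an accepted instance yields by~(E) a cut in which all but at most $25\gamma k$ groups use a single bundle. This cut meets at most $k+25\gamma pk\le(1+\varepsilon)k$ bundles.
\qed
\end{proof}

\subsection{The number of stable matchings}

Schlotter~\cite{Sch23} showed that a strict preference system with $\distswap(\I)=k$ has at most $2^k$ stable matchings, and that for even~$k$ it can have $2^{k/2}$. The smaller number is the right one.

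\begin{theorem}
\label{thm:stable}
A strict, not necessarily bipartite, preference system~$\I$ with $\distswap(\I)=k$ has at most $2^{\lfloor k/2\rfloor}$ stable matchings. This bound is attained for every $k\ge0$.
\end{theorem}

We need two classical facts~\cite{GI89}. We include their short proofs, since our preference lists may be incomplete.

\begin{lemma}
\label{lem:classical}
The following hold in every strict preference system.
\begin{itemize}
\item[(i)] Let $M$ and $M'$ be stable, and let $P$ and $P'$ be the sets of vertices that prefer $M$ and $M'$, respectively. Then each of $M$ and $M'$ matches $P$ bijectively to~$P'$.
\item[(ii)] Given three stable matchings, assigning to each matched vertex the median of its three partners yields a stable matching.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $v\in P$, then $M(v)\in P'$, as otherwise $\{v,M(v)\}$ blocks~$M'$. So $M$ maps $P$ injectively into~$P'$. Symmetrically, $M'$ maps $P'$ injectively into~$P$. Hence both maps are bijections.

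(ii) By (i), the three matchings cover the same vertices. Moreover, if $\{u,v\}$ is an edge of one of them, then in each of the three, $u$ does strictly better than~$v$ exactly if $v$ does strictly worse than~$u$, and vice versa. So $v$ is the median partner of~$u$ exactly if $u$ is the median partner of~$v$, and we obtain a matching. If an edge blocked it, then each endpoint would prefer this edge to its situation in at least two of the three matchings. The edge would then block one of them.
\qed
\end{proof}

\begin{lemma}
\label{lem:majority}
Let $\mathcal X\subseteq\{0,1\}^k$ be closed under the coordinatewise majority of three vectors. If distinct vectors of~$\mathcal X$ differ in at least two coordinates, then $|\mathcal X|\le2^{\lfloor k/2\rfloor}$.
\end{lemma}
\begin{proof}
We use induction on~$k$; the case $|\mathcal X|\le1$ is trivial. Choose distinct $x,y\in\mathcal X$ at minimum Hamming distance, and let $J$ be the set of coordinates where they differ, so $|J|\ge2$. For $z\in\mathcal X$, the majority of $x$, $y$, and~$z$ agrees with $x$ and~$y$ outside~$J$, and with $z$ on~$J$. By minimality it equals $x$ or~$y$. So $z$ agrees on~$J$ with $x$ or with~$y$, which splits $\mathcal X$ into two classes. After deleting the coordinates in~$J$, each class satisfies the hypothesis in dimension at most $k-2$. Hence $|\mathcal X|\le2\cdot2^{\lfloor(k-2)/2\rfloor}$.
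\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:stable}]
Fix a linear order $\prec^\ml$ with $k$ inversions. With a stable matching~$M$ we associate a vector $x(M)\in\{0,1\}^k$ indexed by the inversions. Its coordinate $(a,b;v)$ is~1 exactly if $v$ is matched and $b\preceq_v M(v)$. By Lemma~\ref{lem:classical}(ii), the set of these vectors is closed under majority.

Let $M\ne M'$ be stable, and take $P$ and $P'$ as in Lemma~\ref{lem:classical}(i); both are nonempty. Let $b$ be the $\prec^\ml$-least vertex of~$P'$, let $v=M(b)\in P$, and let $a=M'(v)\in P'$. Then $a\prec_v b$ and $b\prec^\ml a$, so $(a,b;v)$ is an inversion. At this coordinate $x(M)$ is~1 and $x(M')$ is~0. By symmetry, at some other coordinate $x(M')$ is~1 and $x(M)$ is~0. So distinct stable matchings have vectors at distance at least two, and Lemma~\ref{lem:majority} gives the bound.

For tightness, take $\lfloor k/2\rfloor$ disjoint four-cycles with cyclic preferences, as in~\cite{Sch23}. Each has swap distance~2 and two stable matchings. If $k$ is odd, add a four-cycle $a_1,b_1,a_2,b_2$ in which both $a_1$ and $a_2$ prefer~$b_1$, and each $b_i$ prefers~$a_i$. It has swap distance~1 and one stable matching. Under disjoint unions, swap distances add up and the numbers of stable matchings multiply. For $k=0$, take a single edge.
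\qed
\end{proof}

\section{Summary and further research}
\label{sec:summary}

Table~\ref{tab:summary} compares our results with those of~\cite{Sch23}. Theorem~\ref{thm:main} also has a consequence that involves no hypothesis: an FPT approximation for MLED with any constant factor below~2, even one that works only for strict bipartite instances, would give an FPT $(1+\varepsilon)$-approximation for all instances and every $\varepsilon>0$.

\begin{table}[t]
\caption{Summary of results. A threshold is the infimum of the constant factors achievable in FPT time. The last row refers to strict systems with $\distswap=k$.}
\label{tab:summary}
\centering
\begin{tabular}{l@{\hspace{8pt}}l@{\hspace{8pt}}l}
 & in~\cite{Sch23} & this paper\\
\noalign{\hrule}
exact MLED & $\Wone$-hard & $\Wone$-complete (Cor.~\ref{cor:complete})\\[2pt]
estimation threshold & $\le2$ & 2 if PIH holds, else 1 (Thm.~\ref{thm:main})\\[2pt]
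approximation threshold & $\le2$ & 2 if Search-PIH holds, else 1 (Thm.~\ref{thm:main})\\[2pt]
stable matchings & $\le2^k$ & $\le2^{\lfloor k/2\rfloor}$, tight (Thm.~\ref{thm:stable})
\end{tabular}
\end{table}

We do not know whether Search-PIH implies PIH, and hence whether the two thresholds must coincide. Our lower bound also leaves room for better algorithms on restricted graph classes, such as planar graphs. Finally, Lemma~\ref{lem:local} applies to any monotone system, so it may help to relate further separation problems to PIH.

\end{document}
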